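# Self-Certifying Pseudo-Weights for Population Inference using Nonprobability Cohorts with a Convex Inverse Participation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo-weights for a volunteer cohort usually come from a parametric participation model fitted with a reference survey. A wrong model biases the estimates, and passing a goodness-of-fit test does not bound that bias. We assume instead that units participate independently and that the inverse participation rate is convex in the covariates. This covers the log-linear, logistic and probit models and their products. We construct weights, using neither outcomes nor record linkage, that in expectation over-represent no population unit. The relative shortfall of their sum from the population size is then an exactly unbiased estimator of their largest bias over all outcomes in $[0,1]$.

For a fixed number $q$ of covariates, a Poisson reference sample and bounded relative weights, this yields a confidence interval with uniform asymptotic coverage. Suppose also that the covariate density is bounded above and below on a convex body, and that the inverse rate is a Lipschitz function of $r$ unknown linear combinations. The interval then has length $n^{-1/2}+n^{-2/r}$ up to logarithms, without knowledge of $r$. Here $n$ is the smaller sample size, assumed to be at least a power of the population size. For samples proportional to the population, the exponent is optimal. Such adaptation is impossible when convexity is replaced by $\nu$ bounded derivatives and $q>4\nu$.

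## 1. INTRODUCTION

Volunteer cohorts supply outcomes that are too costly to collect in probability surveys, but their members can differ sharply from the population they are meant to describe.[1] A common remedy estimates each member's participation rate with the help of a reference survey and weights by its inverse.[2] Chen, Li and Wu[3] (CLW) do this under a logistic model. The adjusted logistic propensity (ALP) method of Wang, Valliant and Li[4] does it under a log-linear model.

The choice of model matters. In the simulations of Wang et al.[4] with 20% participation, nominal 95% intervals covered 6% of the time for CLW under the ALP model, and 19% of the time for ALP under the CLW model. Those authors called for model diagnostics. An analyst needs more than a choice between two models, however, because both may be wrong. The useful diagnostic would be an upper bound, computed from the data, on the bias that remains after weighting.

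Existing approaches stop short of such a bound. The tests of Liu, Mukherjee and Robins[5] can show that a bias is large, but cannot show that it is small. Root-$n$ inference has been extended to monotone single-index models,[6] to sufficiently smooth models,[7] and to models that are closely approximated by a class of moderate complexity.[8] In each case coverage depends on the same restriction that delivers the rate. Bias-aware intervals[9] require a smoothness bound from the analyst, and such bounds cannot in general be learned from data.[10]

Shape constraints behave differently. For a convex regression function of one variable, there are confidence sets that are always valid and that shrink when the function is simple.[11,12] In many dimensions, convex truncation of a known Gaussian distribution can be detected through its effect on dispersion.[13] We know of no corresponding result for propensity weighting, where the covariate distribution is unknown and the outcome is unrestricted.

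This paper proposes convex extrapolation weighting (CEW), for independent participation with a convex inverse rate. The sum of the CEW weights estimates their worst-case bias without bias (Theorem 1). Under the design conditions in Appendix A, the resulting interval has uniform asymptotic coverage over the whole convex model (Theorem 2). With five or more covariates, that model is too large for root-$n$ estimation. Nevertheless, for regularly distributed continuous covariates, the interval has nearly root-$n$ length whenever the inverse rate happens to be a Lipschitz function of at most four linear combinations (Theorem 3). Theorem 4 shows that four is the largest such number, and that smoothness cannot take the place of convexity.

## 2. METHODS

### 2.1. Basic setting

The finite population $FP=\{1,\dots,N\}$ has known size. Unit $i$ carries covariates $x_i\in\mathbb R^q$ and an outcome $y_i\in[0,1]$, and the target is $\mu=N^{-1}\sum_{i\in FP}y_i$. No model is assumed for the outcomes.

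The cohort $s_c$ records $(x_i,y_i)$. Its participation indicators are $\delta_i$, with rates $\pi_i>0$. The reference survey $s_p$ records $x_i$ and the design weight $d_i$, the inverse of a positive inclusion probability. A unit may be in both samples without our knowing it. We make two assumptions.

**A1**. The $\delta_i$ are independent of each other and of the survey selection.

**A2**. $1/\pi_i=1+v(x_i)$, where $v$ is an unknown nonnegative convex function on a convex set containing all the $x_i$.

Thus $v$ is the odds against participation. Assumption A2 includes the usual requirement that participation depend only on the observed covariates.

### 2.2. Existing propensity weighting methods

The ALP and CLW methods assume, respectively,

$$\frac1{\pi_i}=\exp(-\beta_0-\beta^Tx_i)\qquad\text{and}\qquad\frac1{\pi_i}=1+\exp(-\gamma_0-\gamma^Tx_i).\tag{2.2.1}$$

Both satisfy A2. So does every log-concave participation rate, including the probit and complementary log-log models. Products of log-concave rates are log-concave, so A2 also allows successive stages of contact, consent and attendance, each with its own coefficients.

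### 2.3. Convex extrapolation weighting method (CEW)

Convexity gives a lower bound for a function at one point from its values at other points. Call an ordered tuple $(z_0,\dots,z_q)$ *usable for $x$* if

$$z_0=\lambda x+\sum_{l=1}^q\lambda_lz_l,\qquad\lambda\ge\tfrac12,\quad\lambda_l\ge0,\quad\lambda+\sum_l\lambda_l=1.$$

If there are several such representations, choose one by a fixed rule. Every convex $g$ then satisfies

$$g(x)\ge\frac1\lambda\Big\{g(z_0)-\sum_{l=1}^q\lambda_lg(z_l)\Big\},\tag{2.3.1}$$

with equality for affine $g$. For $q=1$, the right side extends a secant line beyond its endpoint.

Partition $\mathbb R^q$ into cells and fix $\theta\in(0,1]$. Given a list $Z$ of covariate vectors, call the $m$ members lying in the cell of $x$ its *anchors*. Let $M$ count the ordered $(q+1)$-tuples of different anchors, and let $M_u$ count those usable for $x$. Define

$$L(x;Z)g=\frac{\text{sum of the right side of (2.3.1) over the usable tuples}}{\max(M_u,\theta M)},\tag{2.3.2}$$

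with $L=0$ when $m\le q$. This is linear in $g$, and we write

$$L(x;Z)g=\sum_{z\in Z}b(x,z;Z\setminus z)\,g(z).$$

That is, $b(x,z;Z')$ is the coefficient that $z$ receives when it is added to the list $Z'$. Three properties follow directly from the definition.

- **(L1)** $L(x;Z)g\le g(x)$ for every nonnegative convex $g$.
- **(L2)** The absolute coefficients sum to at most 3, and each is at most $2(q+1)/(\theta m)$.
- **(L3)** If $M_u\ge\theta M>0$, then $L(x;Z)g=g(x)$ for affine $g$.

We would like to apply $L$ to $v$, but $v$ is not observed at any anchor. The way around this is to insert *nonparticipants* as anchors, one at a time. Unit $j$ is $v(x_j)$ times as likely to be outside the cohort as inside it, so the insertion supplies the missing factor in expectation. A total over nonparticipants is estimated by a survey total minus a cohort total, which needs no linkage. Identifying a set of units with its list of covariates, the CEW weight of $i\in s_c$ is

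$$w_i=1+\sum_{j\in s_p}d_j\,b(x_i,x_j;s_c\setminus i)-\sum_{j\in s_c}b(x_i,x_j;s_c\setminus i).\tag{2.3.3}$$

In both sums $x_j$ enters as a new anchor, even if it duplicates a cohort record. The weights may be negative. The estimator and the *shortfall* are

$$\hat\mu(y)=\frac1N\sum_{i\in s_c}w_iy_i,\qquad G=1-\frac1N\sum_{i\in s_c}w_i.\tag{2.3.4}$$

**Theorem 1.** The shortfall estimates the worst-case bias (see Appendix B)

*Assume A1 and A2, and let the cells be fixed. For every finite population and every reference design, $E(w_i\mid i\in s_c)\le1/\pi_i$ for all $i$. Moreover,*

$$E\hat\mu(y)\le\mu\le E\hat\mu(y)+EG,\qquad\max_{y\in[0,1]^N}|E\hat\mu(y)-\mu|=EG.\tag{2.3.5}$$

For ordinary pseudo-weights the sum says little about bias, because over-represented and under-represented units cancel. Here no unit is over-represented in expectation, so nothing cancels.

The insertion identity is a Bernoulli form of the Mecke equation.[14] Related point-process arguments give unbiased estimators of the volume of a convex body.[15] The bounds in (2.3.5) treat the unrepresented share of the population as Manski's bounds[16] treat nonrespondents.

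### 2.4. Choosing the cells

The cells affect the size of $EG$ but not the validity of (2.3.5). They should be narrow in the directions in which $v$ bends, and may be long in the others. We learn these directions from part of the data.

Put

$$\ell=\log N,\qquad\theta=\ell^{-1/2},\qquad k=\lceil\ell^{3/2}\rceil,\qquad K=\ell^2.$$

Let $\mathcal A$ consist of a $1/N$-net of the $r\times q$ matrices with orthonormal rows, for each $1\le r\le q$. Its size can be taken polynomial in $N$. The weights are computed in four steps.

Step 1: Assign each cohort member independently to $S_0$, $S_1$ or $S$, with probability $1/3$ each. Assign each survey member independently to a training half with probability $1/2$. Set $d_j^*=1$ in that half and $d_j^*=2d_j-1$ in the other. The *training data* are $S_0$, $S_1$ and the training half.

Step 2: For $A\in\mathcal A$, let $R(u)$ be the distance from $u$ to the $k$th nearest of the points $Ax_i$, $i\in S_0$. Visit these points in increasing order of $R$. Keep a point $u$ as a center if it is farther than $2R(u)$ from every center already kept. The cells for $A$ group the vectors $x$ by the center nearest to $Ax$, breaking ties by the order of the centers. (Use one cell if $|S_0|<k$.)

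Step 3: Choose $\hat A\in\mathcal A$ from the training data, and use its cells.

Step 4: Give weight 1 to cohort members outside $S$, and to all members of a cell that holds more than $K$ cohort members. For the remaining $i\in S$, set

$$w_i=1+\sum_{j\in s_p}d_j^*\,b(x_i,x_j;S\setminus i)-\sum_{j\in s_c}b(x_i,x_j;S\setminus i).\tag{2.4.1}$$

We consider two choices in Step 3. The *guided* choice fits ALP and CLW to the training data. It takes an orthonormal basis for the span of the two slope vectors and rounds it to $\mathcal A$.

The *automatic* choice runs Step 4 on the training data alone, for every $A\in\mathcal A$. In that run $S_0\cup S_1$ replaces $s_c$, $S_1$ replaces $S$, and the training half with weights $2d_j$ replaces the survey. It then picks the $A$ with the smallest shortfall.

Formula (2.3.5) remains true for these weights when the survey is a Poisson sample (Appendix B).

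### 2.5. Variance estimation and confidence interval

Let $n=\min(n_c,n_p)$ be the smaller of the nominal cohort and survey sizes. Let $\hat\mu_{-t}(y)$ be the estimate after record $t$ is deleted and Step 4 is repeated, with the cells and the other $d_j^*$ unchanged. Define

$$J(y)=\sum_t\{\hat\mu(y)-\hat\mu_{-t}(y)\}^2,\qquad se^2(y)=J(y)+\frac1{n\ell},$$

where $t$ runs over $S$ and the non-training half of the survey. With $z$ the upper $\alpha/2$ normal quantile, the interval is

$$CI=\big[\,\hat\mu(y)-z\,se(y),\ \ \hat\mu(y)+G+z\,se(1-y)\,\big].\tag{2.5.1}$$

It is empty if its endpoints are reversed.

**Theorem 2.** Uniform coverage (see Appendix C)

*For any rule that chooses the cells from the training data,*

$$\liminf_{N\to\infty}\ \inf\ P(\mu\in CI)\ge1-\alpha.$$

*The infimum is over all finite populations, outcomes in $[0,1]$ and designs that satisfy A1, A2 and condition C1 of Appendix A.*

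Condition C1 fixes $q$ and asks for a Poisson survey, bounded relative weights, and $n$ at least a power of $N$. It places no restriction on the covariate values, and its constants are not used in computing the interval.

## 3. LENGTH OF THE CONFIDENCE INTERVAL

### 3.1. Adaptation to the number of indices

Some populations force a wide interval. If the $x_i$ are distinct points on a sphere, for example, every vector of participation rates satisfies A2. To study length we therefore add two conditions, neither of which is needed for coverage. Under C2, the covariates are drawn from a density bounded above and below on a convex body. Under C3, $v(x)=(N/n_c)F(A_0x)$, where $F$ is convex and Lipschitz and $A_0$ has $r$ orthonormal rows. The density, its support, $F$, $A_0$ and $r$ are all unknown.

**Theorem 3.** Length of the CEW interval (see Appendix D)

*Assume A1, A2 and C1–C3.*

*(a) If $\hat A$ has at most three rows and $\|A_0-A_0\hat A^T\hat A\|=O_p(n^{-1/4})$, then $CI$ has length $O_p(n^{-1/2})$.*

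*(b) With the automatic choice of $\hat A$, for every $1\le r\le q$, the length is*

$$O_p\big\{(\log N)^2\,(n^{-1/2}+n_c^{-2/r})\big\}.\tag{3.1.1}$$

*In each case $|\hat\mu(y)-\mu|$ satisfies the same bound.*

Part (a) applies to the guided choice if either model in (2.2.1) is correct, with a fixed nonzero slope that is estimated at the usual root-$n$ rate.[3,4] If both models are wrong but A2 holds, Theorem 2 still applies. The parametric models thus determine the precision, and coverage no longer depends on them.

Part (b) needs no working model. For example, a product of four logistic or probit stages with fixed slopes gives nearly root-$n$ length under C1 and C2, for any fixed $q$. The second term in (3.1.1) involves only the cohort size. If $n_c\ge n^{q/4}$, the length is nearly root-$n$ even when $r=q$.

### 3.2. Lower bounds

In the next theorem $n_c=n_p=N$, so participation rates are bounded away from zero. The covariates lie in the unit cube, and the reference is a census of them. The bounds apply to all procedures, including those that model the outcome.

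**Theorem 4.** Optimality and the role of convexity (see Appendix E)

*Let $\zeta>0$.*

*(a) Fix $1\le r\le q$. For suitable constants in C1–C3, every estimator $\tilde\mu$ satisfies*

$$\sup P\big(|\tilde\mu-\mu|\ge N^{-\min(1/2,\,2/r)-\zeta}\big)\ge\tfrac12-o(1),$$

*where the supremum is over the models that satisfy A1, A2 and C1–C3.*

*(b) Fix an integer $\nu\ge1$ with $q>4\nu$. Replace convexity by the requirement that $1/2\le v\le3/2$ and that all partial derivatives of $v$ of orders $1,\dots,\nu$ be bounded by 1. Suppose an interval has uniform asymptotic coverage $1-\alpha$ under this requirement. When $\pi_i\equiv1/2$, the covariates are uniform and the outcomes are fair coin flips, its length exceeds $N^{-2\nu/q-\zeta}$ with probability at least $1-2\alpha-o(1)$.*

By (a), for $\alpha<1/2$ no valid interval improves the exponent in (3.1.1) in this regime. By (b), an interval that relies on smoothness is long in high dimensions even when participation is completely at random. On the same data, the CEW interval has nearly root-$n$ length.

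The proof combines the mixture construction of Robins et al.[17] with moment matching.[18] Part (a) uses an irregular covariate density. That such densities slow the estimation of related functionals has been shown recently; see the review in Section 1.1.2 of reference 19.

## 4. DISCUSSION

The ALP and CLW models disagree about the link, but both make the inverse participation rate convex. Under the stated conditions, this shared property is enough for valid inference. It also lets the data measure how much bias may remain, through a single statistic that serves every bounded outcome.

There are several limitations. Convexity is itself an assumption, and the shortfall does not account for omitted predictors of participation. Theorem 1 allows any reference design, but Theorems 2 and 3 are proved only for Poisson sampling. Theorem 3 concerns continuous covariates. Its constants grow rapidly with $q$, because usable tuples become rare, and the automatic search is polynomial in $N$ only for fixed $q$. We have not studied finite-sample performance or efficiency. Whether the logarithm in (3.1.1) can be removed remains open.

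**REFERENCE**

1. Fry A, Littlejohns TJ, Sudlow C, et al. Comparison of sociodemographic and health-related characteristics of UK Biobank participants with those of the general population. American Journal of Epidemiology. 2017;186:1026-34.
2. Valliant R, Dever JA. Estimating propensity adjustments for volunteer web surveys. Sociological Methods & Research. 2011;40:105-37.
3. Chen Y, Li P, Wu C. Doubly robust inference with nonprobability survey samples. Journal of the American Statistical Association. 2020;115:2011-21.
4. Wang L, Valliant R, Li Y. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. arXiv:2007.02476.
5. Liu L, Mukherjee R, Robins JM. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. Statistical Science. 2020;35:518-39.
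6. Liu Y, Qin J. Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.
7. Robins J, Li L, Tchetgen Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections. 2008;2:335-421.
8. Gu Y, Yin Q, Cai T, Fan J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
9. Armstrong TB, Kolesár M. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. Econometrica. 2021;89:1141-77.
10. Low MG. On nonparametric confidence intervals. Annals of Statistics. 1997;25:2547-54.
11. Dümbgen L. Optimal confidence bands for shape-restricted curves. Bernoulli. 2003;9:423-49.
12. Cai TT, Low MG, Xia Y. Adaptive confidence intervals for regression functions under shape constraints. Annals of Statistics. 2013;41:722-50.
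13. De A, Nadimpalli S, Servedio RA. Testing convex truncation. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms. 2023.
14. Last G, Penrose M. Lectures on the Poisson Process. Cambridge University Press; 2017.
15. Baldin N, Reiß M. Unbiased estimation of the volume of a convex body. Stochastic Processes and their Applications. 2016;126:3716-32.
16. Manski CF. Anatomy of the selection problem. Journal of Human Resources. 1989;24:343-60.
17. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electronic Journal of Statistics. 2009;3:1305-21.
18. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 1999;113:221-53.
19. Extrapolation beyond overlap: minimax risk and model sensitivity. arXiv:2612.45279.
20. Efron B, Stein C. The jackknife estimate of variance. Annals of Statistics. 1981;9:586-96.
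21. Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics. 2005;9:323-75.
22. Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963;58:13-30.

# Supporting Document

## A. Regularity Conditions

Limits are taken as $N\to\infty$, with constants $0<c_1<c_2$ held fixed.

**C1** The dimension $q$ is fixed and $s_p$ is a Poisson sample. The nominal sizes $n_c,n_p$ satisfy $c_1\le N\pi_i/n_c\le c_2$ and $d_i\le c_2N/n_p$ for all $i$, and $n\ge N^{c_1}$.

**C2** The $x_i$ are independent draws from a density $f$ on a fixed convex body $\Omega\subset\mathbb R^q$, with $c_1\le f\le c_2$. The $y_i$ and $d_i$ may depend on the covariates in any way.

**C3** On $\Omega$, $v(x)=(N/n_c)F(A_0x)$. Here $A_0$ is $r\times q$ with orthonormal rows, and $F$ is convex and $c_2$-Lipschitz on $\mathbb R^r$. The bounds in C1 hold for $\pi(x)=1/\{1+v(x)\}$ throughout $\Omega$.

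The objects $f$, $F$ and $A_0$ may change with $N$. A convex Lipschitz function on $A_0\Omega$ extends to one on $\mathbb R^r$, so C3 restricts $v$ only on $\Omega$. Below, $c$ and $C$ are positive constants depending only on $q$, $c_1$, $c_2$ and $\Omega$, and $N$ is large. Note that C1 implies $N/n_c\ge c$ and $N/n_p\ge c$.

## B. Proof of Theorem 1

We prove a version that also covers sample splitting.

**Lemma B.** *Suppose the cohort consists of a fixed set $U$ and a random set $S$. Each unit $i\notin U$ joins $S$ independently with probability $p_i=1/\{1+o(x_i)\}$, where $o$ is nonnegative and convex. Suppose each unit's survey weight, taken as zero if it is not sampled, has expectation 1 given the cohort. Use fixed cells and the weights of Step 4, with any $K\le\infty$. Then $a_i=E(\delta_iw_i)\le1$ for all $i$, and*

$$\sum_{i\in FP}(1-a_i)=E\sum_{i\in S}\{o(x_i)-L(x_i;S\setminus i)o\}.\tag{B.1}$$

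*Here $L$ is set to zero when the anchors and the members of $U$ in the cell number more than $K$ in total. The same conclusions hold if $L$ is also set to zero in any fixed collection of cells.*

*Proof.* In (2.4.1) one record is removed and one is inserted. The number of anchors therefore equals the number of members of $S$ in the cell, and the convention on $L$ reproduces the cap in Step 4. Setting $L$ to zero preserves (L1).

For $i\in U$ we have $a_i=1$. For $i\notin U$, condition on $i\in S$. Averaging over the survey turns $w_i$ into

$$1+\sum_{j\notin s_c}b(x_i,x_j;S\setminus i).$$

For $j\notin U\cup\{i\}$, put $b_j=b(x_i,x_j;S\setminus\{i,j\})$. This is independent of whether $j\in S$, and it equals the summand above when $j\notin S$. Since $1-p_j=o(x_j)p_j$,

$$E\{1(j\notin S)\,b_j\}=E\{1(j\in S)\,b_j\,o(x_j)\}.$$

Summing over $j$ and applying (L1),

$$E(w_i\mid i\in S)=1+E\{L(x_i;S\setminus i)o\}\le1+o(x_i)=1/p_i.$$

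Hence $1-a_i=p_iE\{o(x_i)-L(x_i;S\setminus i)o\}\ge0$. Summing over $i$ gives (B.1). ∎

For Theorem 1 take $U=\emptyset$, $o=v$, $K=\infty$ and survey weights $d_j$. Then

$$\mu-E\hat\mu(y)=N^{-1}\sum_i(1-a_i)y_i.$$

This is nonnegative. It is largest at $y\equiv1$, where it equals $EG$. ∎

For the weights of Section 2.4 with a Poisson survey, condition on the training data. A unit outside $U=S_0\cup S_1$ joins $S$ with probability $(\pi_i/3)/(1-2\pi_i/3)$, so $o=3v$. A unit outside the training half joins the other half with probability $1/(2d_j-1)$. These indicators are all independent. Lemma B therefore applies conditionally, and averaging over the training data gives (2.3.5).

## C. Proof of Theorem 2

Condition on the training data throughout. All bounds are uniform over these data and over the population. Define

$$Y(x)=\sum_{i\in S}y_i\,b(x_i,x;S\setminus i),$$

so that

$$N\hat\mu(y)=\sum_{i\in s_c}y_i+\sum_{j\in s_p}d_j^*Y(x_j)-\sum_{j\in s_c}Y(x_j).\tag{C.1}$$

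By (L2), $|Y|\le B=2(q+1)/\theta$.

*Reduction to small independent groups.* Call a cell large if its expected cohort count exceeds $4K$. By Chernoff's bound, every large cell has more than $K+1$ cohort members, except with probability at most $Ne^{-K/2}=o(1)$. On that event, setting $L=0$ in the large cells changes neither $\hat\mu$ nor $J$. We make this change. Lemma B still gives $E\hat\mu(y)\le\mu$.

Now (C.1) is a sum of independent terms $X_g$, one for each small cell and one for each unit in a large cell. Let $N_g$ be the population size of group $g$ and $\hat N_g$ its total survey weight. Every unit is in the cohort with conditional probability at least $\pi_i/3$. Hence $N_g\le CH$, where $H=KN/n$. Also

$$|X_g|\le(B+1)(N_g+\hat N_g).$$

The variable $\hat N_g$ has mean $N_g$ and is a sum of independent terms in $[0,CN/n]$. Thus $E(N_g+\hat N_g)^m\le CN_gH^{m-1}$ for $m=3,4$. In particular,

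$$N^{-3}\sum_gE|X_g-EX_g|^3\le CB^3K^2/n^2.\tag{C.2}$$

*The jackknife is conservative.* Consider a function of independent Bernoulli$(p_t)$ indicators, and let $\Delta_t$ be the effect of switching on indicator $t$. The Efron–Stein inequality[20] bounds its variance by $\sum_tp_t(1-p_t)E\Delta_t^2$. Since $\Delta_t$ does not depend on indicator $t$, we have $EJ(y)=\sum_tp_tE\Delta_t^2$. Therefore

$$V=Var\{\hat\mu(y)\}\le EJ(y).\tag{C.3}$$

Next, $N^2J(y)$ is a sum of independent group terms $J_g$. The survey deletions contribute at most $B^2\hat N_g^2$ to $J_g$. If the group has more than $K+1$ cohort members, the cohort deletions contribute at most $N_g$. Otherwise there are at most $K+1$ of them, each controlled by the bound on $|X_g|$. So $J_g\le CKB^2(N_g+\hat N_g)^2$, and

$$Var\{J(y)\}\le CK^5B^4/n^3.$$

By Chebyshev's inequality, $se^2(y)\ge V+1/(2n\ell)$ with probability $1-o(1)$.

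*Coverage.* If $V\ge1/(n\ell^2)$, then (C.2) and the Berry–Esseen theorem give

$$P\{\hat\mu(y)-E\hat\mu(y)>z\,se(y)\}\le\alpha/2+o(1).$$

If $V<1/(n\ell^2)$, Chebyshev's inequality bounds the same probability by $2/(z^2\ell)+o(1)$. In both cases the lower endpoint exceeds $\mu$ with probability at most $\alpha/2+o(1)$.

Since $\hat\mu(y)+G=1-\hat\mu(1-y)$, the same argument applied to $1-y$ handles the upper endpoint. ∎

## D. Proof of Theorem 3

Throughout this section, cells are intersected with $\Omega$, so each is a convex set. For the cell with center $u_a$, let $\rho_a$ be the supremum of $|Ax-u_a|$ over the cell. For $u\in A\Omega$, put

$$W(u,h)=\operatorname{vol}\{x\in\Omega:|Ax-u|\le h\}.$$

Shrinking this set toward a point of $\Omega$ that projects to $u$ shows that

$$W(u,th)\le t^qW(u,h),\qquad t\ge1.\tag{D.1}$$

**Lemma D1.** *There is an event $\mathcal E$, determined by the covariates and the cohort and symmetric in $S_1$ and $S$, with $P(\mathcal E^c)\le CN^{-10}$. On $\mathcal E$, the following hold for every $A\in\mathcal A$ and every cell.*

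*(i) The cell has volume at least $ck/n_c$, and $W(u_a,\rho_a)\le Ck/n_c$.*

*(ii) It contains at least $ck$ members of each of $S_1$ and $S$, at most $Ck$ cohort members, and at most $CkN/n_c$ population units.*

*(iii) For each of its members $i\in S$, a fraction at least $c$ of the tuples of its other members of $S$ are usable for $x_i$. The same holds for $S_1$.*

*Proof.* The open and closed cylinders $\{|Ax-u|\le h\}$ form a class of bounded VC dimension. We use the relative VC inequality (Theorem 5.1 of reference 21). With probability at least $1-N^{-10}$, for every cylinder, the observed and expected counts of $S_0$ are each at most twice the other plus $C\ell$. The expected count is of order $n_cW(u,h)$, and $k/\ell\to\infty$. The closed cylinder of radius $R(u)$ holds at least $k$ members of $S_0$, and the open one holds fewer. Hence

$$ck/n_c\le W(u,R(u))\le Ck/n_c\qquad\text{for all }u\in A\Omega.$$

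Every other center is farther than $2R(u_a)$ from $u_a$. The cell therefore contains the cylinder of radius $R(u_a)$, which gives the first part of (i).

For any $u$, the nearest projected member $u'$ of $S_0$ is within $R(u)$ of $u$, and $R(u')\le2R(u)$. Some center is within $2R(u')$ of $u'$, and hence within $5R(u)$ of $u$. Now take $u$ in the projection of the cell with $|u-u_a|\ge\rho_a/2$. Then $\rho_a\le10R(u)$, so $W(u_a,\rho_a)\le W(u,20R(u))$. Together with (D.1), this proves (i). It also bounds the count of $S_0$ in the cell by $Ck$.

Condition on $S_0$ and its covariates. The cells are then fixed. The other units are independent and identically distributed, and they number at least $N/2$ except with probability $e^{-cN}$. Chernoff's bound gives (ii) for each cell, except with probability $Ce^{-ck}$.

For (iii), first draw a tuple uniformly from a convex body $D$ containing $x$. Given $z_1,\dots,z_q$, the usable values of $z_0$ form the simplex $\operatorname{conv}(x,z_1,\dots,z_q)$ shrunk by one half toward $x$. The tuple is therefore usable with probability

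$$2^{-q}\,E\operatorname{vol}\operatorname{conv}(x,z_1,\dots,z_q)/\operatorname{vol}D.$$

This ratio is affine invariant. By John's theorem we may assume that $D$ contains the unit ball and lies in the concentric ball of radius $q$. With probability at least $q^{-q^2}$, all of $z_1,\dots,z_q$ fall in the unit ball. Given this, the expected volume is a positive continuous function of $x$. So the ratio is bounded below by a constant depending only on $q$.

Given which members of $S$ fall in a cell, their covariates are independent, with density at least $c$ times the uniform density on that cell. Given also $x_i$, the usable fraction is thus a U-statistic with kernel in $[0,1]$ and mean at least $c$. For $m$ anchors, Hoeffding's inequality[22] bounds the probability of a downward deviation $t$ by $\exp\{-2\lfloor m/(q+1)\rfloor t^2\}$. Hence (iii) fails for a given unit with probability at most $e^{-ck}$. The argument for $S_1$ is identical.

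There are polynomially many matrices, cells and units, and $k/\ell\to\infty$. A union bound completes the proof. ∎

Adding or deleting an anchor changes a usable fraction by $O(1/k)$. Also $\theta\to0$ and $K/k\to\infty$. So on $\mathcal E$ the cap is inactive, and the denominator in (2.3.2) equals $M_u$ for every list used below.

**Lemma D2.** *For any rule in Step 3 and any outcomes in $[0,1]$, $EJ(y)\le C/n$.*

*Proof.* On $\mathcal E$, each coefficient $b$ has a numerator that is $O(k^q)$ and a denominator that is at least $ck^{q+1}$. Deleting one other anchor changes these by $O(k^{q-1})$ and $O(k^q)$, respectively. So $b=O(1/k)$, and the deletion changes it by $O(1/k^2)$. It follows that $|Y|\le C$. Deleting a member of $S$ changes $Y$ by $O(1/k)$ in that member's cell, and not at all elsewhere.

There are at most $Cn_c/k$ cells. Write $N_a$ and $\hat N_a$ for their population sizes and total survey weights. By (C.1), on $\mathcal E$,

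$$N^2J(y)\le C\sum_ak\,(1+\hat N_a/k)^2+C\sum_{j\in s_p}d_j^{*2}.$$

Average over the non-training half of the survey. We have $E\hat N_a^2\le N_a^2+CN_aN/n_p$, and $N_a\le CkN/n_c$ by Lemma D1. The last sum has expectation at most $CN^2/n_p$. So the right side has expectation at most $CN^2/n$.

Off $\mathcal E$, the crude bound $|\hat\mu|\le CBN$ gives $J\le CB^2N^3$, whose contribution is negligible. ∎

For the cells of $A$, define the extrapolation loss

$$\Lambda(A)=\frac3N\sum_{i\in S}\{v(x_i)-L(x_i;S\setminus i)v\}.$$

By (L1) and (L2), $0\le\Lambda(A)\le CN$ always.

**Lemma D3.** *Let $A\in\mathcal A$ have $r'$ rows, and suppose $\eta=\|A_0-A_0A^TA\|\le1/2$. On $\mathcal E$,*

$$\Lambda(A)\le C\{\eta^2+(k/n_c)^{2/r'}+k\ell/n_c\}.$$

*Proof.* Put $P=A_0A^T$ and $Q=A_0-PA$. Then $PP^T=I-QQ^T$, so $P$ has a right inverse $P^+$ of norm at most 2. Hence $F(A_0x)=\tilde F(\tilde Ax)$, where $\tilde F(u)=F(Pu)$ and $\tilde A=A+P^+Q$. The function $\tilde F$ is convex and Lipschitz, and $|\tilde Ax-Ax|\le C\eta$ on $\Omega$. Since $0\le F\le1/c_1$ on $A_0\Omega$, the function $\tilde F$ is uniformly bounded on bounded sets.

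Let $\omega(u,h)$ be the uniform distance of $\tilde F$ from the affine functions on the ball of radius $h$ about $u$. We first show that, over any fixed bounded region and for bounded $h$,

$$\int\omega(u,h)\,du\le Ch^2.\tag{D.2}$$

Let $\tilde F_h(u)$ be the average of $\tilde F$ over the ball of radius $2h$ about $u$. Subtracting a supporting affine function at $u$ leaves a nonnegative convex function. At any $u'$ within $h$ of $u$, this function is at most its own average over the ball of radius $h$ about $u'$. That ball lies inside the ball of radius $2h$ about $u$, so

$$\omega(u,h)\le2^{r'}\{\tilde F_h(u)-\tilde F(u)\}.$$

Take a smooth, compactly supported $\phi\ge0$ that equals 1 on the region. By symmetry of the averaging,

$$\int\phi\,(\tilde F_h-\tilde F)=\int\tilde F\,(\phi_h-\phi)\le Ch^2.$$

This proves (D.2).

Let $e_a$ be the uniform distance of $F(A_0x)$ from the affine functions on cell $a$. By (L2) and (L3), each summand of $\Lambda$ in that cell is at most $4(N/n_c)e_a$. Lemma D1 then gives

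$$\Lambda(A)\le C\sum_a\operatorname{vol}(\text{cell }a)\,e_a.\tag{D.3}$$

Put $h_0=\max\{\eta,(k/n_c)^{1/r'}\}$. If $\rho_a\le h_0$, then $e_a\le\omega(Ax,Ch_0)$ for every $x$ in the cell. By (D.2), these cells contribute at most

$$C\int_\Omega\omega(Ax,Ch_0)\,dx\le Ch_0^2.$$

Group the remaining cells by $h/2<\rho_a\le h$, for $h=2h_0,4h_0,\dots$. Within a group, the balls of radius $h$ about the centers have bounded overlap. To see this, suppose several of the balls share a point, and let $u_a$ be one of their centers. All the corresponding cells lie in the cylinder of radius $3h$ about $u_a$. By (D.1) its volume is at most $6^qW(u_a,\rho_a)\le Ck/n_c$, whereas each cell has volume at least $ck/n_c$.

For every $u$ within $h$ of $u_a$ we have $e_a\le\omega(u,Ch)$. Averaging over $u$ and summing over the group,

$$\sum_ae_a\le Ch^{-r'}\int\omega(u,Ch)\,du\le Ch^{2-r'}.$$

So the group contributes at most $C(k/n_c)h^{2-r'}$ to (D.3). The sum over groups is at most $Ch_0^2$ when $r'\ge3$, and at most $Ck\ell/n_c$ when $r'\le2$. ∎

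**Reduction to the shortfall.** Let $E_1$ denote expectation given the population and the training data. By (C.3) and Lemma D2, all of

$$se(y),\qquad se(1-y),\qquad G-E_1G,\qquad\hat\mu(y)-E_1\hat\mu(y)$$

are $O_p(n^{-1/2})$. By Lemma B, $|E_1\hat\mu(y)-\mu|\le E_1G$. It therefore suffices to bound either $G$ or $E_1G$ from above.

**Proof of (a).** By (B.1), $E_1G=E_1\Lambda(\hat A)$. The contribution of $\mathcal E^c$ is $O_p(N^{-9})$ by Markov's inequality. With $r'\le3$ and $\eta=O_p(n^{-1/4})$, Lemma D3 bounds the rest by $O_p(n^{-1/2})$.

**Proof of (b).** Let $G(A)$ be the shortfall when the cells of $A$ are used, and let $G_1(A)$ be the shortfall in the training run. Let $E_0$ denote expectation given the population and $S_0$. Then $E_0G(A)=E_0\Lambda(A)$.

Given $S_0$, the odds against joining $S_1$ are $3v+1$. So Lemma B applies to the training run with $U=S_0$ and $o=3v+1$. On $\mathcal E$, $L$ reproduces constants and the cap is inactive. The sum in (B.1) is then $N\Lambda(A)$ with $S_1$ in place of $S$. These two sets are exchangeable and $\mathcal E$ is symmetric in them. Hence

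$$\max_{A\in\mathcal A}|E_0G_1(A)-E_0G(A)|=O_p(N^{-9}).\tag{D.4}$$

Next we show that

$$\max_{A\in\mathcal A}\big\{|G(A)-E_0G(A)|+|G_1(A)-E_0G_1(A)|\big\}=O_p(\ell^2n^{-1/2}).\tag{D.5}$$

The same argument applies to both terms. Use (C.1) with $y\equiv1$, and recall that $\log|\mathcal A|\le C\ell$.

Given the cohort, the survey sum has independent terms bounded by $CBN/n_p$, with total variance at most $CB^2N^2/n_p$. By Bernstein's inequality and a union bound, it differs from its mean by $O_p(BN\sqrt{\ell/n_p})$, uniformly in $A$.

Replacing the survey sum by its mean leaves $|s_c|+\sum_{j\notin s_c}Y(x_j)$. As in Appendix C, set $L=0$ in cells whose expected cohort count under $E_0$ exceeds $4K$. This changes nothing outside an event of probability at most $N|\mathcal A|e^{-K/2}$, and it changes the expectations negligibly. What remains is a sum of independent group terms bounded by $BN_g$, with $\sum_gN_g^2\le CKN^2/n$. Hoeffding's inequality and a union bound give a uniform deviation of $O_p(BN\sqrt{K\ell/n})$. Since $B\sqrt{K\ell}\le C\ell^2$, (D.5) follows.

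Finally, take $A^*\in\mathcal A$ with $r$ rows and within $1/N$ of $A_0$. The automatic choice satisfies $G_1(\hat A)\le G_1(A^*)$. By (D.4) and (D.5),

$$G(\hat A)\le E_0\Lambda(A^*)+O_p(\ell^2n^{-1/2}).$$

Lemma D3, with $\eta\le1/N$, now gives (3.1.1). ∎

## E. Proof of Theorem 4

In both parts the units are independent draws from a model that is itself chosen at random. For each unit, the analyst sees the covariates, whether it participates, and its outcome if it does. Constants in this section may also depend on $\zeta$ and $\nu$.

**Proof of (a).** For $r\le4$, take uniform covariates, $v\equiv1$, and outcomes that are independent fair coin flips. Given the data, the total for the nonparticipants is binomial with about $N/2$ trials. No estimator is then within $N^{-1/2-\zeta}$ of $\mu$ with probability more than $o(1)$.

Let $r\ge5$. Choose an integer $m\ge2$ such that

$$\frac2r\Big(1+\frac2m\Big)<\min\Big(\frac12,\ \frac2r+\zeta\Big).$$

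Let $u$ denote the first $r$ coordinates of $x$; the others are independent and uniform. Divide $[0,1]^r$ into cubes $Q$ of side $h$, where $h^{-r}$ is of order $N^{1+2/m}$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported inside the left half of the unit cube. Let $\psi_Q$ be its rescaled copy on $Q$.

*The models.* Each cube has parameters $t\in[1,2]$ and $\sigma,\xi\in\{-1,1\}$. On $Q$, set

$$v(u)=1+|u|^2+\epsilon\,\xi\,\psi_Q(u),\qquad\epsilon=ch^2.$$

For small $c$, this function is positive, convex and uniformly Lipschitz on $[0,1]^r$.

On the left half of $Q$, set $y=(1+\sigma)/2$ and $f=c_0t(1+v)$, where $c_0=1/(2r+6)$. On the right half, set $y=0$, and let $f$ be the constant that gives $Q$ total mass $h^r$. This constant lies in $[1,2]$. Assumptions A1, A2 and C1–C3 all hold.

On the left half, participants with $y=1$, participants with $y=0$ and nonparticipants have densities

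$$c_0t(1+\sigma)/2,\qquad c_0t(1-\sigma)/2,\qquad c_0t\,v.$$

These are affine functions of $(t,t\sigma,t\xi)$. So are the densities on the right half.

*The two priors.* The functions $t,t^2,\dots,t^m$ are linearly independent on $[1,2]$. Hence there is a finitely supported signed measure of total variation 1 that annihilates $t^2,\dots,t^m$ and has positive integral against $t$. Draw $t$ from its absolute value, and let $\chi$ be its sign at $t$. Then

$$E(t\chi)>0,\qquad E(t^l\chi)=0\quad(2\le l\le m).$$

Let $\sigma$ be an independent fair sign. Define the priors by $\xi=\sigma\chi$ and by $\xi=-\sigma\chi$, independently across cubes.

*The data cannot separate them.* A monomial of degree $l\le m$ in $(t,t\sigma,t\xi)$ has the form

$$t^l\sigma^{i+j}(\pm\chi)^j,\qquad i+j\le l.$$

Its expectation can depend on the prior only if $i$ and $j$ are both odd. In that case $l\ge2$, and the expectation is zero under both priors. So any $m$ or fewer units in one cube have the same joint law under the two mixtures.

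The cube labels of the units are uniform whatever the parameters. The probability that some cube receives more than $m$ units is at most $h^{-r}(Nh^r)^{m+1}=O(1/N)$. The two laws of the data are therefore within $O(1/N)$ in total variation.

*The targets differ.* The prior expectations of $\int yf$ differ by $c_0\,\epsilon\,E(t\chi)\int\psi$. Under either prior, $\int yf$ has variance at most $h^r\le1/N$, and $\mu-\int yf=O_p(N^{-1/2})$. By the choice of $m$, $\epsilon$ is of larger order than both $N^{-1/2}$ and $N^{-2/r-\zeta}$.

An estimate within $N^{-2/r-\zeta}$ of $\mu$ would thus identify the prior, except with probability $o(1)$. The two error probabilities of any test between the mixtures sum to at least $1-o(1)$. This proves (a).

**Proof of (b).** Divide $[0,1]^q$ into cubes with $h^{-q}$ of order $N^2\log N$. Give each cube an independent fair sign $\sigma$, and set

$$v=1+\epsilon\,\sigma\,\psi_Q,\qquad\epsilon=ch^\nu.$$

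For small $c$, this satisfies the smoothness requirement.

On the left half of each cube, set $f=(1+v)/2$ and $y=(1+\sigma)/2$. On the right half, let the outcomes be fair coin flips, and let $f$ be the constant that gives the cube mass $h^q$.

After averaging over $\sigma$, the three kinds of unit have densities $1/4$, $1/4$ and $1/2$ everywhere. These are their densities in the null model of the theorem. With probability $1-o(1)$, no cube contains two units. So the mixture and the null model are within $o(1)$ in total variation.

Under the null model, $\mu=1/2+O_p(N^{-1/2})$. Under the mixture,

$$\mu=\frac12+\frac\epsilon4\int\psi+O_p(N^{-1/2}).$$

Since $q>4\nu$, $\epsilon$ is of larger order than $N^{-1/2}$. The interval covers $\mu$ with probability at least $1-\alpha-o(1)$ under both laws. Under the null model it therefore comes within $o(\epsilon)$ of both values with probability at least $1-2\alpha-o(1)$. Its length is then at least $c\epsilon$, which exceeds $N^{-2\nu/q-\zeta}$ for large $N$. ∎
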